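# Halfway Back: Sharp Certified Unlearning by Rewinding from a Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewind-to-delete (R2D) removes $m$ of $n$ samples from a model trained with $T$ steps of gradient descent by repeating the last $K$ steps on the retained data and adding Gaussian noise. For nonconvex $L$-smooth losses and step size $\eta$, its known certificates give a privacy loss of order $(m/n)e^{\eta LT}$ unless $K$ is very close to $T$. These certificates treat the initial weights as fixed, although in practice they are random. We determine what this randomness is worth. For a secret Gaussian initialization, small $\eta L$, and losses whose second and third derivatives satisfy trace-norm bounds, the worst-case privacy loss of the unchanged algorithm scales as
$$(m/n)\exp\big(\eta L\min\{T-K,\ T/2\}\big).$$
The exponent is halved, and rewinding begins to help only at the midpoint of training, after which it helps exponentially. The required output noise falls from linear to nearly quadratic in $m/n$, and it vanishes for deep rewinds. We prove a matching lower bound in two dimensions, and we show that the improvement can fail under operator-norm bounds alone.

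## 1 Introduction

The purpose of machine unlearning is to delete training samples from a model at less than the cost of retraining [1]. An algorithm is *certified* if its output is statistically indistinguishable from a retrained model [2, 3]. Certificates are usually obtained by adding noise, so the central question is how much noise a given amount of computation requires.

For nonconvex losses, Mu and Klabjan [4] proposed rewind-to-delete (R2D), which leaves the training loop untouched. It returns to the checkpoint at step $T-K$, takes $K$ gradient steps on the retained data, and perturbs the result. Their analysis and its extension to stochastic gradients [5] require noise of order at least
$$\frac mn\big((1+\eta L)^T-(1+\eta L)^K\big). \tag{1}$$
This grows exponentially in $T$ and hardly responds to $K$, a weakness that [4] lists among its limitations. The first steps of training dominate (1), because they have the most time to be amplified. Rewinding undoes those steps last.

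The same paper contains an observation that its certificate does not use. For $\eta L<1$ a gradient step is invertible, which [4] exploits to reconstruct lost checkpoints. Invertibility also means that the influence of a deleted sample can be carried *backward* and reinterpreted as a small change in the initial weights. If those weights were random, the change may be undetectable. We therefore ask:

> *How much does R2D forget when training starts from a random initialization?*

In this work, we answer the question up to a constant factor in every fixed dimension $d\ge2$. The influence of step $j$ can be hidden in the initialization at a cost of about $e^{\eta Lj}$, or in the output noise at a cost of about $e^{\eta L(T-j)}$. Each step pays the smaller cost, so the most revealing steps lie in the middle of training. Table 1 summarizes the consequences.

**Table 1:** Certificates for R2D on nonconvex losses. We omit problem constants, logarithms, and factors $1+O(\eta L)$ in exponents. The first row takes $T-K\ge 2/(\eta L)$.

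| | Fixed initialization [4] | Random initialization (this work) |
|---|---|---|
| Privacy loss at fixed noise | $\frac mn e^{\eta LT}$ | $\frac mn e^{\eta L\min\{T-K,\,T/2\}}$ |
| Noise for $K=0$ | $\frac{m}{n\epsilon}e^{\eta LT}$ | $\big(\frac{m}{n\epsilon}\big)^2e^{\eta LT}$ |
| No noise needed when | $K=T$ | $T-K\lesssim\frac1{\eta L}\log\frac{n\epsilon}m$ |
| Regularity | Bounded gradient and Hessian | Also trace-norm bounds |

We make three contributions.

- We certify R2D using both sources of randomness, for full-batch and stochastic gradients. Apart from the constants of the loss, the bound depends only polylogarithmically on the dimension.
- We construct two-dimensional losses that attain the bound for every $K$. The transition at the midpoint is therefore a property of the algorithm.
- We show that if the derivatives are bounded only in operator norm, then in high dimension the growth rate in (1) is necessary even with a random initialization.

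### 1.1 Related Work

**Certified unlearning.** Strongly convex losses admit first-order methods [6] and Newton updates [3, 7]. The latter need noise of order $m^2/n^2$, a dependence that we nearly recover without convexity or Hessian computations. Nonconvex methods other than R2D inject noise at many steps [8, 9] or use second-order information [10, 11]. To our knowledge, (1) is the best available bound for R2D. A recent audit [12] uses the bound of [4] and reveals the initial weights to the adversary.

**Privacy from initialization.** Hyland and Tople [13] compare the effects of the seed and of the data empirically. Wang et al. [14] show that random initialization amplifies the privacy of one step of noisy gradient descent, and Ye et al. [15] study how the initialization distribution affects noisy training. Gupta et al. [16] give negative results for randomly initialized zeroth-order methods. Objective perturbation also passes one random vector through a deterministic optimizer. Its analyses, for exact minimizers [17] and for finite iterates [18], assume strong convexity and use low-rank Hessians to control a Jacobian. We know of no earlier analysis of how noise at the two ends of a deterministic nonconvex trajectory interacts.

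**Techniques.** Lee et al. [19] combine invertibility of the gradient step with random initialization to prove that saddles are avoided. Propagating one part of a perturbation forward and integrating the other by parts is the idea behind Ruelle's linear response formula [20]. Our Gaussian weights are of the kind used for sensitivity analysis in Malliavin calculus [21]. Lemma A.1 is an elementary substitute for Meyer's inequality, based on the rotation used by Pisier [22].

## 2 Algorithm

Let $\mathcal D$ be a dataset of $n$ samples, let $Z\subset\mathcal D$ contain the $m<n$ samples to be deleted, and let $\mathcal D'=\mathcal D\setminus Z$. Sample $z$ has loss $f_z:\mathbb R^d\to\mathbb R$, and $f_{\mathcal S}$ is the average loss over a set $\mathcal S$.

**Definition 2.1.** Random vectors $Y,Y'$ are $(\epsilon,\delta)$-*indistinguishable* if $\mathbb P[Y\in S]\le e^\epsilon\,\mathbb P[Y'\in S]+\delta$ for every Borel set $S$, and the same holds with $Y$ and $Y'$ exchanged.

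**Definition 2.2** [3, 4]. $U$ is an $(\epsilon,\delta)$ *certified unlearning algorithm* for $A$ if $U(A(\mathcal D),\mathcal D,Z)$ and $A(\mathcal D')$ are $(\epsilon,\delta)$-indistinguishable for all such $\mathcal D$ and $Z$.

We write $\mathrm{TV}$ for the total variation distance between these two outputs. The algorithms below are those of [4], with the distribution of the initial point made explicit. Here $s>0$, $\sigma\ge0$, and $\bar\theta$ is any data-independent point.

> **Algorithm 1** ($A$: learning).
> 1. Draw $\theta_0\sim\mathcal N(\bar\theta,s^2I)$ and do not publish it.
> 2. For $j=1,\dots,T$, set $\theta_j=\theta_{j-1}-\eta\nabla f_{\mathcal D}(\theta_{j-1})$. Keep $\theta_{T-K}$.
> 3. Release $\theta_T+\xi$, where $\xi\sim\mathcal N(0,\sigma^2I)$.

> **Algorithm 2** ($U$: unlearning).
> 1. Set $\theta''_0=\theta_{T-K}$.
> 2. For $j=1,\dots,K$, set $\theta''_j=\theta''_{j-1}-\eta\nabla f_{\mathcal D'}(\theta''_{j-1})$.
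> 3. Release $\theta''_K+\xi$, with a fresh $\xi\sim\mathcal N(0,\sigma^2I)$.

Throughout, $\eta L\le1/2$ and
$$a=\frac1{1-\eta L},\qquad b=1+\eta L .$$
A gradient step expands distances by a factor of at most $b$, and its inverse by at most $a$. Note that $b\le a\le2$.

## 3 Analyses

**Appendix A contains all proofs.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the trace norm, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $\nabla^3f[h]$ is the derivative of the Hessian in direction $h$.

**Assumption 3.1.** Each $f_z$ is $C^3$. At every point and for every unit vector $h$:

- (a) $\|\nabla f_z\|\le G$ and $\|\nabla^2f_z\|\le L$;
- (b) $\|\nabla^2f_z\|_*\le L_*$, $\ \|\nabla^3f_z[h]\|_*\le\rho_*$, and $\|\nabla^3f_z\|_F\le\rho_*$, where $L_*\ge L$.

Part (a) is the assumption of [4]. Section 4 shows that if each per-sample Hessian is $\rho$-Lipschitz and has rank at most $r$, then (b) holds with $L_*=rL$ and $\rho_*=2r\rho$. One can always take $r=d$.

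Define the *effective initialization scale* $s_*$ and the *exposure* $\Lambda$ by
$$\frac1{s_*}=\frac1s\sqrt{\frac{L_*}L}+\frac{L_*}G+\frac{\rho_*}L,\qquad
\Lambda=\frac{\eta Gm}n\sum_{j=1}^{T-K}\min\Big\{\frac{a^j}{s_*},\ \frac{b^{T-j}}\sigma\Big\}, \tag{2}$$
with the convention $1/0=\infty$.

**Theorem 3.2.** *Suppose Assumption 3.1 holds, $0<\epsilon\le1$, and $0<\delta\le1/e$. Let $p=\log(e/\delta)$, $\ell=\log(ed)$, and*
$$w_j=\min\Big\{\frac{5p\ell^2a^j}{s_*},\ \frac{\sqrt p\,b^{T-j}}\sigma\Big\}.$$
*Then $U$ is an $(\epsilon,\delta)$ certified unlearning algorithm for $A$ whenever*
$$\frac{6\eta Gm}n\sum_{j=1}^{T-K}w_j\le\epsilon, \tag{3}$$
*and in particular whenever $30p\ell^2\Lambda\le\epsilon$. In addition, we always have $\mathrm{TV}\le20\ell^2\Lambda$.*

Taking the second term in every $w_j$ recovers (1). Taking the first term for the early steps gives the following noise level.

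**Corollary 3.3.** *In the setting of Theorem 3.2, let*
$$t_0=\Big\lfloor\log_a\Big(1+\frac{\epsilon Lns_*}{60\,Gm\,p\ell^2}\Big)\Big\rfloor,\qquad
\sigma=\frac{12\,Gm\sqrt p}{Ln\epsilon}\,\big(b^{T-t_0}-b^K\big)_+ .$$
*Then $U$ is $(\epsilon,\delta)$ certified. If $T-K\le t_0$, then $\sigma=0$, however large $T$ is. For every $K\ge0$,*
$$\sigma\le\frac{18\,Gm\sqrt p}{Ln\epsilon}\Big(\frac{60\,Gm\,p\ell^2}{\epsilon Lns_*}\Big)^{\alpha}b^T,\qquad\text{where }\alpha=\frac{\log b}{\log a}\in[1-\eta L,1].$$

When $\sigma=0$, the certificate covers a model that was trained and released with no perturbation at all. The proximal procedure of [4] can then recover the checkpoint from the released weights, in exact arithmetic.

Long training also ceases to harm utility. Suppose $f_{\mathcal D'}$ satisfies the Polyak–Łojasiewicz inequality $\frac12\|\nabla f_{\mathcal D'}\|^2\ge\mu(f_{\mathcal D'}-f^*_{\mathcal D'})$. Its excess loss is then at most $G^2/(2\mu)$, and each unlearning step multiplies the excess by at most $1-\eta\mu$ [23]. With $K=T-t_0$, the excess loss of the certified model tends to zero as $T\to\infty$. Under (1), the noise diverges with $T$ for every choice of $K<T$.

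The next theorem shows that $\Lambda$ is the right quantity.

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that the following holds. Let $G,L>0$, $\eta L\le 1/2$, $T\ge1$, $0<s\le cG/L$, and $0\le\sigma\le cG/L$. There are two losses on $\mathbb R^2$ satisfying Assumption 3.1 with $L_*=2L$ and $\rho_*=CL^2/G$ such that, if the retained samples have the first loss and the deleted samples have the second, then for all $m<n$ and $0\le K\le T$,*
$$\mathrm{TV}\ge c\min\{1,\Lambda\}.$$

Since $(\epsilon,\delta)$-indistinguishability implies $\mathrm{TV}\le\epsilon+\delta$, every valid certificate has $\epsilon+\delta\ge c\min\{1,\Lambda\}$. The example embeds in any higher dimension. For this class and these noise scales, the worst-case total variation distance in any fixed dimension $d\ge2$ is therefore $\Theta(\min\{1,\Lambda\})$. Its dependence on $K$ is clearest when the two noise scales agree.

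**Corollary 3.5** (midpoint transition). *Let $\sigma=s_*$, $\nu=\alpha/(1+\alpha)$, and $M=\min\{T-K,\nu T\}$. If $M\ge2/(\eta L)$, then*
$$\frac13\cdot\frac{Gm}{Ln\sigma}\,a^M\ \le\ \Lambda\ \le\ 3\cdot\frac{Gm}{Ln\sigma}\,a^M .$$

Here $\nu=\frac12-O(\eta L)$ and $\log a=\eta L(1+O(\eta L))$. Rewinding up to half of training improves the worst case by at most a constant factor. Beyond $K=(1-\nu)T$, the exposure decays geometrically in $K$.

Part (b) of Assumption 3.1 cannot be weakened to a Lipschitz Hessian.

**Theorem 3.6.** *There are absolute constants $c,C>0$ such that the following holds. Let $0<s\le cG/L$, $0\le\sigma\le cG/L$, and $\frac mn(b^T-b^K)\ge C$. Then there are a dimension $d$ with $\log d\le C\big(\eta LT+\log\frac G{Ls}\big)$ and smooth losses on $\mathbb R^d$ for which $\mathrm{TV}\ge0.9$. These losses satisfy Assumption 3.1(a), and their Hessians are $CL^2/G$-Lipschitz in operator norm.*

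For example, fix all other parameters, take $K=0$ and $b^T\approx Cn/m$, and let $n/m\to\infty$. If operator norms could replace the norms in (b), Theorem 3.2 would give $\mathrm{TV}=O((m/n)^\nu\log^2(n/m))\to0$. This contradicts Theorem 3.6.

Finally, the certificate extends to the stochastic version of R2D [5], run without projection.

**Corollary 3.7.** *In the setting of Theorem 3.2, suppose each step of Algorithms 1 and 2 uses an independent batch of $B$ samples drawn uniformly with replacement. Then $U$ is $(\epsilon,2\delta)$ certified if either*
$$\frac{6\eta Gm}{n\delta}\sum_{j=1}^{T-K}w_j\le\epsilon
\qquad\text{or}\qquad
6\eta G\Big(\frac{2m}n\sum_{j=1}^{T-K}w_j+\frac{\log(1/\delta)}B\max_{j\le T-K}w_j\Big)\le\epsilon .$$

The analysis interpolates between retraining and unlearning and differentiates the probability of an event. Each step contributes one term, which we integrate by parts against either $\xi$ or $\theta_0$. The difficulty is that the displacement of $\theta_0$ depends on $\theta_0$ itself. It could align with the Gaussian vector and cost a factor $\sqrt d$, while bounding its full Jacobian would spoil the exponent. We instead expand the displacement along the trajectory. At step $k$, the sensitivity $b^{k-1}$ of the Hessian to $\theta_0$ then multiplies a displacement of size $a^{j-k+1}$, and the product never exceeds $a^j$.

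## 4 Examples

**A scalar model.** Consider $x_j=r_jx_{j-1}+\eta G\gamma\,\mathbf 1_{j\le T-K}$ with prescribed multipliers $r_j\in[1/a,b]$. Retraining corresponds to $\gamma=0$ and unlearning to $\gamma=m/n$. Put $\pi_j=r_1\cdots r_j$. The two outputs are Gaussian with equal variances, and their means differ by
$$\frac{\eta Gm}n\cdot\frac{\sum_{j\le T-K}\pi_T/\pi_j}{\sqrt{s^2\pi_T^2+\sigma^2}}$$
standard deviations.

Pure expansion, $r_j=b$, is the case that produces (1). It is harmless here: the spread of the initialization grows as fast as the signal, and the ratio is at most $Gm/(Lns)$. Pure contraction gives at most $Gm/(Ln\sigma)$. To leak exponentially, training must first contract to erase the initialization, and then expand to lift the signal above the output noise. These two phases share the $T$ steps, which explains the factor $1/2$. Theorem 3.4 realizes this schedule with a time-independent loss.

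**Low-rank Hessians.** The following lemma gives a simple way to verify Assumption 3.1(b).

**Lemma 4.1.** *Let $f\in C^3$. Suppose $\nabla^2f$ is $\rho$-Lipschitz in operator norm, and everywhere has norm at most $L$ and rank at most $r$, where $r\ge1$. Then $f$ satisfies Assumption 3.1(b) with $L_*=rL$ and $\rho_*=2r\rho$.*

Only the rank for a *single sample* matters. A generalized linear model with any smooth link, convex or not, has $r=1$.

A fully connected network with $N$ non-input neurons has $r\le2N$. To see this, fix a sample and a parameter vector. The perturbations that leave all $N$ pre-activations unchanged form a subspace of codimension at most $N$. The loss is constant along this subspace, so the quadratic form of the Hessian vanishes on it, which forces rank at most $2N$. Thus $r$ scales with the number of neurons rather than the number of weights. The bounds $G$, $L$ and $\rho$ remain assumptions.

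## 5 Conclusion

We determine the worst-case privacy loss of R2D under Gaussian initialization, up to a constant factor in fixed dimension. With no change to the algorithm, the exponent is halved, the required noise becomes nearly quadratic in the deleted fraction, and rewinding past the midpoint gives exponential gains.

## A Proofs

We write $J=T-K$, and $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$ for a random vector $Y$. We use the identities
$$\eta L\sum_{i=1}^ja^i=a^j-1,\qquad\eta L\sum_{i\ge0}a^{-i}=1,\qquad\eta L\sum_{i=0}^{j-1}b^i=b^j-1. \tag{4}$$
We also use Gaussian hypercontractivity [24, Chapter 5]: if $P$ is a polynomial of degree at most $k$ in a standard Gaussian vector and $p\ge2$, then $\|P\|_p\le(p-1)^{k/2}\|P\|_2$. The same bound holds for vector-valued $P$, by the triangle inequality in $L^{p/2}$ applied to $\sum_iP_i^2$.

### A.1 Proof of Theorem 3.2

The first lemma limits how strongly a smooth matrix field can align with its Gaussian argument.

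**Lemma A.1.** *Let $\Gamma:\mathbb R^d\to\mathbb R^{k\times d}$ be $C^1$, and put $\operatorname{div}\Gamma=\sum_l(\partial_l\Gamma)e_l$. Suppose that everywhere*
$$\|\Gamma\|_F\le\beta_0,\qquad\sum_l\|\partial_l\Gamma\|_F^2\le\beta_1^2,\qquad\|\operatorname{div}\Gamma\|\le\beta_1 .$$
*Then for $X\sim\mathcal N(0,I_d)$ and $p\ge2$, we have $\|\Gamma(X)X\|_p\le\sqrt p\,\beta_0+4p\ell\beta_1$.*

*Proof.* Let $Y$ be an independent copy of $X$, and set
$$X_t=X\cos t+Y\sin t,\qquad Y_t=-X\sin t+Y\cos t .$$
For each $t$ these are independent standard Gaussian vectors. Integration by parts in $Y$ gives
$$\mathbb E_Y[\Gamma(X_t)Y]=\sin t\ \mathbb E_Y[\operatorname{div}\Gamma(X_t)]. \tag{5}$$
For $0<t\le\pi/2$, define
$$R(t)=\frac{\mathbb E_Y[\Gamma(X_t)Y_t]}{\sin t}=-\mathbb E_Y[\Gamma(X_t)]X+\cos t\ \mathbb E_Y[\operatorname{div}\Gamma(X_t)]. \tag{6}$$
We differentiate the first expression. Using $\frac{d}{dt}X_t=Y_t$, $\frac d{dt}Y_t=-X_t$, the identity $X_t\sin t+Y_t\cos t=Y$, and (5), we obtain
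$$R'(t)=\frac1{\sin t}\,\mathbb E_Y\Big[\sum_l(Y_t)_l\,\partial_l\Gamma(X_t)\,Y_t-\operatorname{div}\Gamma(X_t)\Big].$$
Given $X_t$, the bracket is a centered quadratic polynomial in $Y_t$ with second moment at most $2\beta_1^2$. Jensen's inequality and hypercontractivity give $\|R'(t)\|_p\le\sqrt2\,p\beta_1/\sin t$.

At the endpoint, $R(\pi/2)=-\mathbb E[\Gamma(Y)]X$ has $L^p$ norm at most $\sqrt p\,\beta_0$. Since $\int_{1/d}^{\pi/2}dt/\sin t=\log\cot\frac1{2d}\le\log(2d)$, it follows that
$$\|R(1/d)\|_p\le\sqrt p\,\beta_0+\sqrt2\,p\beta_1\log(2d).$$
For the remaining angles we use $\|(\Gamma(X)-\Gamma(X_{1/d}))X\|\le\beta_1\int_0^{1/d}\|Y_t\|\|X\|\,dt$. The right side has $L^p$ norm at most $\beta_1\|X\|_{2p}^2/d\le2p\beta_1$. Evaluating (6) at $t=1/d$ now gives
$$\|\Gamma(X)X\|_p\le\sqrt p\,\beta_0+\big(\sqrt2\,p\log(2d)+2p+1\big)\beta_1\le\sqrt p\,\beta_0+4p\ell\beta_1.\qquad\blacksquare$$

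We prove the certificate for time-dependent losses, so that it also covers mini-batches. Call a function *admissible* if it satisfies Assumption 3.1. Convex combinations of admissible functions are admissible.

**Lemma A.2.** *For $j=1,\dots,T$, let $f_j^0,f_j^1,g_j,g_j'$ be admissible, with $f_j^0-f_j^1=\gamma_j(g_j-g_j')$ and $\gamma_j\ge0$. For $i\in\{0,1\}$, let $Y^i$ be the output of Algorithm 1 when step $j$ uses $f_j^i$. If $6\eta G\sum_j\gamma_jw_j\le\epsilon$, then $Y^0$ and $Y^1$ are $(\epsilon,\delta)$-indistinguishable. Their total variation distance is always at most $2\eta G\sum_j\gamma_jw_j$, with $w_j$ evaluated at $p=2$.*

*Proof.* **Step 1: interpolation.** For $\lambda\in[0,1]$, let $f_j^\lambda=(1-\lambda)f_j^0+\lambda f_j^1$. Let $x_0=\bar\theta+sX$ with $X$ standard Gaussian, and set $x_j=x_{j-1}-\eta\nabla f_j^\lambda(x_{j-1})$. Define
$$H_k=\nabla^2f_k^\lambda(x_{k-1}),\quad\mathcal T_k=\nabla^3f_k^\lambda(x_{k-1}),\quad Q_k=I-\eta H_k,\quad M_k=\frac{\partial x_k}{\partial x_0}=Q_k\cdots Q_1 .$$
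Then $\|Q_k\|\le b$ and $\|Q_k^{-1}\|\le a$. With $v_j=\nabla f_j^0-\nabla f_j^1$, we have $\partial_\lambda x_j=Q_j\,\partial_\lambda x_{j-1}+\eta v_j(x_{j-1})$.

Fix a smooth compactly supported $\varphi:\mathbb R^d\to[0,1]$, and let $q(\lambda)=\mathbb E\,\varphi(x_T+\xi)$. Then
$$q'(\lambda)=\eta\sum_{j=1}^T\mathbb E\big\langle\nabla\varphi(x_T+\xi),\ Q_T\cdots Q_{j+1}v_j(x_{j-1})\big\rangle. \tag{7}$$
Fix $j$ and put $V=2G\gamma_j$, so that $\|v_j\|\le V$ and $\|\nabla v_j\|_*\le VL_*/G$. We will write the $j$-th expectation in (7) as $\mathbb E[\varphi(x_T+\xi)S]$ in two ways.

**Step 2: using the output noise.** If $\sigma>0$, integration by parts in $\xi$ gives $S=\langle\xi,Q_T\cdots Q_{j+1}v_j(x_{j-1})\rangle/\sigma^2$. Since $\xi$ is independent of $X$,
$$\|S\|_p\le\sqrt p\,Vb^{T-j}/\sigma. \tag{8}$$

**Step 3: using the initialization.** Set $u_j=v_j(x_{j-1})$ and $u_{k-1}=Q_k^{-1}u_k$ for $k=j,\dots,1$. Then
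$$\|u_k\|\le Va^{j-k},\qquad M_Tu_0=Q_T\cdots Q_{j+1}v_j(x_{j-1}).$$
By the chain rule, the $j$-th expectation equals $\mathbb E\langle\nabla_{x_0}[\varphi(x_T+\xi)],u_0\rangle$. As a function of $x_0$, the field $u_0$ is $C^1$ and bounded, with bounded derivative. Integration by parts in $x_0$ therefore gives
$$S=\langle X,u_0\rangle/s-\operatorname{div}u_0 .$$

*The divergence.* For $k<j$, regard $u_k$ as a function of $x_k$. By the chain rule and the symmetry of $\mathcal T_k$,
$$\nabla u_{k-1}=Q_k^{-1}(\nabla u_k)Q_k+\eta Q_k^{-1}\mathcal T_k[u_{k-1}]\qquad(1\le k<j),$$
and $\nabla u_{j-1}=Q_j^{-1}\nabla v_j+\eta Q_j^{-1}\mathcal T_j[u_{j-1}]$. Conjugation preserves the trace, so
$$\operatorname{div}u_0=\operatorname{tr}(Q_j^{-1}\nabla v_j)+\eta\sum_{k=1}^j\operatorname{tr}\big(Q_k^{-1}\mathcal T_k[u_{k-1}]\big).$$
By (4) and $a\le2$,
$$|\operatorname{div}u_0|\le\frac{aVL_*}G+\eta a\rho_*V\sum_{k=1}^ja^{j-k+1}\le Va^j\Big(\frac{L_*}G+\frac{2\rho_*}L\Big). \tag{9}$$

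*The inner product.* Since $u_{k-1}=u_k+\eta H_ku_{k-1}$ and $H_k$ is symmetric,
$$|\langle X,u_0\rangle|\le|\langle X,u_j\rangle|+\eta V\sum_{k=1}^ja^{j-k+1}\|H_kX\|. \tag{10}$$
The Jacobian of $u_j$ with respect to $X$ is $s(\nabla v_j)M_{j-1}$, which has trace norm at most $sVL_*b^{j-1}/G$. Lemma A.1 with $\Gamma=u_j^\top$ gives
$$\|\langle X,u_j\rangle\|_p\le Va^j\big(\sqrt p+4p\ell sL_*/G\big).$$

Next take $\Gamma=H_k$. We have $\|H_k\|_F\le\sqrt{LL_*}$ and $\partial_l\Gamma=s\mathcal T_k[M_{k-1}e_l]$. For a unit vector $h$, we also have $\langle h,\operatorname{div}\Gamma\rangle=s\operatorname{tr}(\mathcal T_k[h]M_{k-1})$. Lemma A.1 thus applies with $\beta_1=s\rho_*b^{k-1}\le s\rho_*a^{k-1}$, and
$$\|H_kX\|_p\le\sqrt{pLL_*}+4p\ell s\rho_*a^{k-1}. \tag{11}$$

We use (11) for the indices with $a^{k-1}\le\sqrt d$. Because $\log a\ge\eta L$ and $\eta L\le1/2$, there are at most $1+\frac{\log d}{2\eta L}\le\frac\ell{2\eta L}$ of them. Their contribution to the $L^p$ norm of (10) is at most
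$$Va^j\big(\sqrt{pL_*/L}+2p\ell^2s\rho_*/L\big).$$
For the other indices we use $\|H_kX\|_p\le L\sqrt{pd}$. They contribute at most $Va^j\sqrt p\cdot\eta L\sum_{i\ge0}a^{-i}=Va^j\sqrt p$. Combining these bounds with (9),
$$\|S\|_p\le Va^j\Big[\frac{\sqrt p}s\Big(2+\sqrt{\frac{L_*}L}\Big)+(4p\ell+1)\frac{L_*}G+(2p\ell^2+2)\frac{\rho_*}L\Big]\le\frac{5p\ell^2Va^j}{s_*}. \tag{12}$$

**Step 4: indistinguishability.** For each $j$, choose the better of (8) and (12). Hölder's inequality and $0\le\varphi\le1$ give
$$|q'(\lambda)|\le\Big(2\eta G\sum_j\gamma_jw_j\Big)\,q(\lambda)^{1-1/p}.$$
This holds for every $p\ge2$. Taking $p=2$ and using $q\le1$ bounds $|q(1)-q(0)|$ as required for the total variation claim.

Now take $p=\log(e/\delta)$, and suppose the prefactor is at most $\epsilon/3$. Whenever $q\ge e^{-p}=\delta/e$, we have $|q'|\le\epsilon q$. Hence $\log\max\{q,\delta/e\}$ is $\epsilon$-Lipschitz in $\lambda$. Since $\epsilon\le1$,
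$$q(1)\le e^\epsilon\max\{q(0),\delta/e\}\le e^\epsilon q(0)+\delta,$$
and the same holds with $0$ and $1$ exchanged. By regularity of Borel measures, both conclusions pass from the functions $\varphi$ to indicators of Borel sets. $\blacksquare$

To prove Theorem 3.2, let $f_j^0=f_{\mathcal D'}$ for all $j$. Let $f_j^1=f_{\mathcal D}$ for $j\le J$ and $f_j^1=f_{\mathcal D'}$ afterward. Then $Y^0$ is the retrained model and $Y^1$ is the unlearned model. Since $f_{\mathcal D'}-f_{\mathcal D}=\frac mn(f_{\mathcal D'}-f_Z)$, Lemma A.2 applies with $\gamma_j=\frac mn\mathbf 1_{j\le J}$. The statements about $\Lambda$ follow from $w_j\le5p\ell^2\min\{a^j/s_*,b^{T-j}/\sigma\}$. $\blacksquare$

### A.2 Proofs of the Corollaries

**Corollary 3.3.** Use the first term of $w_j$ for $j\le t_0$. By (4), these steps contribute at most
$$\frac{30\,Gm\,p\ell^2}{Lns_*}(a^{t_0}-1)\le\frac\epsilon2$$
to (3). If $J>t_0$, the remaining steps contribute at most $\frac{6Gm\sqrt p}{Ln\sigma}(b^{T-t_0}-b^K)=\epsilon/2$.

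The bound on $\sigma$ follows from $b^{-\lfloor\log_a(1+x)\rfloor}\le b\,x^{-\alpha}$ and $b\le3/2$. Finally, for $h=\eta L$ we have $\log b\ge h-h^2/2\ge(1-h)\log a$, so $\alpha\ge1-h$. $\blacksquare$

**Corollary 3.5.** By the choice of $\nu$, we have $a^{\nu T}=b^{(1-\nu)T}$, and $a^j\le b^{T-j}$ exactly when $j\le\nu T$. Consider $\eta L\sum_{j\le J}\min\{a^j,b^{T-j}\}$.

The terms with $j\le M$ sum to $a^{\lfloor M\rfloor}-1$. This lies in $[a^M/3,a^M]$, because $a\le2$ and $a^M\ge e^2$. Further terms exist only if $M=\nu T$, and by (4) they sum to at most $b\cdot b^{(1-\nu)T}\le\frac32a^M$. $\blacksquare$

**Corollary 3.7.** We couple the batches as in [5]. For $j\le J$, draw a batch from $\mathcal D$, and form the retraining batch by replacing each member of $Z$ with an independent uniform sample from $\mathcal D'$. For $j>J$, use a common batch from $\mathcal D'$. Conditionally on the batches, Lemma A.2 applies with $\gamma_j$ equal to the fraction replaced. For $j\le J$, the variables $B\gamma_j$ are independent with distribution $\mathrm{Bin}(B,m/n)$.

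Under the first condition, Markov's inequality shows that $6\eta G\sum_j\gamma_jw_j\le\epsilon$ with probability at least $1-\delta$.

For the second condition, note that $\Sigma=B\sum_j\gamma_jw_j/\max_{j\le J}w_j$ is a sum of independent variables in $[0,1]$. Hence $\mathbb Ee^\Sigma\le e^{2\mathbb E\Sigma}$, and $\Sigma\le2\mathbb E\Sigma+\log(1/\delta)$ with probability at least $1-\delta$. This gives the same event.

In both cases, averaging over the batches adds $\delta$ to the guarantee of Lemma A.2. $\blacksquare$

### A.3 Proof of Theorem 3.4

**Normalization.** We work with $L=1$, $\bar\theta=0$, and $s,\sigma\le1$. We construct losses whose gradients are bounded by an absolute constant $G_0$ and whose third derivatives are bounded by an absolute constant. For these we show
$$\mathrm{TV}\ge c\min\{1,\Lambda_0\},\qquad\Lambda_0=\frac{\eta m}n\sum_{j\le J}\min\Big\{\frac{a^j}s,\frac{b^{T-j}}\sigma\Big\}.$$
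The general case follows on replacing each loss $f$ by $LR^2f((\theta-\bar\theta)/R)$, where $R=G/(G_0L)$. This corresponds to the normalized parameters $\eta L$, $s/R$ and $\sigma/R$. For $s\le R$, the stated values of $L_*$ and $\rho_*$ give $1/s_*=O(1/s)$, and hence $\Lambda=O(\Lambda_0)$.

We may assume $J\ge1$. We may also assume $\sigma\ge sa^{-T}$, since raising $\sigma$ to this value leaves $\Lambda_0$ unchanged and cannot increase $\mathrm{TV}$.

**Step 1: the switching time.** Let $t$ be the least integer in $[0,T]$ with $a^{-t}b^{T-t}\le\sigma/s$. Define
$$\pi_j=a^{-\min\{j,t\}}b^{(j-t)_+},\qquad\Delta=\eta\sum_{j\le J}\pi_T/\pi_j .$$
Then $s\pi_T\le\sigma$. If $t\ge1$, minimality gives $\sigma<ab\,s\pi_T\le3s\pi_T$. Thus $\pi_T/(\sigma\pi_j)$ is at least $a^j/(3s)$ for $1\le j\le t$, and it equals $b^{T-j}/\sigma$ for $j>t$. It follows that
$$\frac mn\cdot\frac\Delta\sigma\ge\frac{\Lambda_0}3. \tag{13}$$

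**Step 2: the losses.** Fix a smooth $\psi\ge0$ that equals $x^2/2$ on $[-1,1]$, satisfies $|\psi''|\le1$, and is constant for large $|x|$. Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,0]$ and $-1$ on $[1,\infty)$. For a large absolute constant $W\ge1$, let
$$f(x,y)=\kappa(y)\psi(x)-Wy,\qquad\kappa(y)=\chi(y/W-\eta t).$$
Retained samples have loss $f$, and deleted samples have loss $f-x$. The coordinate $y$ acts as a clock that reverses the curvature in $x$ near step $t$.

The first and third derivatives are bounded by absolute constants. To bound the Hessian, recall that a nonnegative function $g$ on $\mathbb R$ satisfies $g'^2\le2g\sup|g''|$. Applied to $1\pm\kappa$, this gives $\kappa'^2\le O(W^{-2})(1-|\kappa|)$.

For large $W$, the matrices $I\pm\nabla^2f$ therefore have diagonal entries at least $1-|\kappa|$ and $1/2$. Their squared off-diagonal entry is $(\kappa'\psi')^2\le(1-|\kappa|)/2$. Both matrices are positive semidefinite, so $\|\nabla^2f\|\le1$.

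For $\gamma\in[0,m/n]$, consider the recursion
$$x_j=x_{j-1}-\eta\kappa(y_{j-1})\psi'(x_{j-1})+\eta\gamma\mathbf 1_{j\le J},\qquad
y_j=y_{j-1}+\eta W-\eta\kappa'(y_{j-1})\psi(x_{j-1}).$$
Retraining is $\gamma=0$ and unlearning is $\gamma=m/n$. In all cases $y_j\ge y_{j-1}+\eta W$.

**Step 3: monotonicity in $\gamma$.** Let a dot denote $\partial_\gamma$. Then
$$\dot x_j=r_j\dot x_{j-1}+o_j\dot y_{j-1}+\eta\mathbf 1_{j\le J},\qquad\dot y_j=r_j'\dot y_{j-1}+o_j\dot x_{j-1},$$
where $r_j=1-\eta\kappa\psi''$, $r_j'=1-\eta\kappa''\psi$, and $o_j=-\eta\kappa'\psi'$ are evaluated at $(x_{j-1},y_{j-1})$. Both $r_j$ and $r_j'$ lie in $[1/a,b]\subset[e^{-2\eta},e^\eta]$.

Because the clock advances by at least $\eta W$ per step, $o_j$ vanishes outside a block $j_0<j\le j_1$ of at most $1/\eta+1$ steps. Hence $\omega:=\sum_j|o_j|=O(1/W)$. Products of consecutive $r_j$, or of consecutive $r_j'$, within this block lie in $[e^{-3},e^3]$.

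Let $z_0=0$ and $z_j=r_jz_{j-1}+\eta\mathbf 1_{j\le J}$. We claim that
$$|\dot x_j-z_j|\le z_j/2\quad\text{for all }j. \tag{14}$$
We argue by induction.

- Before the block, $\dot y_j=0$ and $\dot x_j=z_j$.
- Let $j$ be in the block. For $j_0\le i<j$ we have $|\dot x_i|\le2z_i\le2e^3z_j$, and therefore $|\dot y_i|\le2e^6\omega z_j$. This gives $|\dot x_j-z_j|\le2e^9\omega^2z_j\le z_j/2$ for large $W$.
- After the block, $\dot x_j-z_j=r_j(\dot x_{j-1}-z_{j-1})$ and $z_j\ge r_jz_{j-1}$.

This proves (14). In particular, $x_T$ is nondecreasing in $\gamma$ for every initial point.

**Step 4: separation.** Let $\gamma_0=\frac12\min\{m/n,\ \sigma/\Delta\}$. The event $E=\{|x_0|\le s/2,\ -s\le y_0\le0\}$ has probability at least $1/8$. Fix an initial point in $E$ and $\gamma\in[0,\gamma_0]$.

We have $\kappa(y_{j-1})=1$ for $j\le t$, and $\kappa(y_{j-1})=-1$ for $j\ge t+1+2/\eta$. At most $2/\eta+1$ steps lie in between, and $ab\le e^{3\eta}$. Hence, for $0\le j\le k\le T$,
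$$e^{-8}\,\frac{\pi_k}{\pi_j}\le\prod_{i=j+1}^k\big(1-\eta\kappa(y_{i-1})\big)\le\frac{\pi_k}{\pi_j}. \tag{15}$$
If $|x_i|\le1$ for all $i<k$, then $\psi'(x_i)=x_i$ for these $i$, and (15) gives
$$|x_k|\le\pi_k\Big(\frac s2+\eta\gamma\sum_{j\le\min\{k,J\}}\frac1{\pi_j}\Big).$$
For $k\le t$, this is at most $s/2+\gamma\le1$ by (4). For $k\ge t$, it is at most $s\pi_T/2+\gamma\Delta\le\sigma\le1$. By induction, $|x_k|\le1$ for all $k$, and $|x_T|\le\sigma$.

Thus $\psi''=1$ along the trajectory, and (15) gives $z_T\ge e^{-8}\Delta$. By (14),
$$x_T(\gamma_0)-x_T(0)\ge e^{-8}\gamma_0\Delta/2\qquad\text{on }E,$$
and both values lie in $[-\sigma,\sigma]$. The density of the first noise coordinate $\xi_1$ on this interval is at least $1/(5\sigma)$. Using monotonicity both on and off $E$,
$$\mathrm{TV}\ge\mathbb P[x_T(m/n)+\xi_1>0]-\mathbb P[x_T(0)+\xi_1>0]\ge\frac{e^{-8}}{80}\cdot\frac{\gamma_0\Delta}\sigma .$$
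By (13), $\gamma_0\Delta/\sigma\ge\frac16\min\{1,\Lambda_0\}$. $\blacksquare$

### A.4 Proof of Theorem 3.6

We normalize as in Appendix A.3. Put $\tau=\eta T$, and assume $\frac mn(b^T-b^K)\ge18e^6$. Since $b^T\le e^\tau$, this implies $\tau\ge7$. The idea is to build a function that behaves like a coordinate along the trajectory but has almost no randomness at initialization.

**Step 1: a nearly deterministic coordinate.** Mollify a triangle wave to obtain a smooth, odd, $4$-periodic function $\psi_0$ with
$$|\psi_0|\le1,\qquad|\psi_0'|\le1,\qquad|\psi_0''|=O(\tau),\qquad|\psi_0'''|=O(\tau^2),$$
such that $|\psi_0'|=1$ outside a set of measure $1/(1000\tau)$ per period. Let $\omega=10b^T/s$ and $N=\lceil(C_1\tau\omega)^6\rceil$, and define
$$\phi(\vartheta)=\frac1{\omega\sqrt N}\sum_{i=1}^N\psi_0(\omega\vartheta^{(i)}),\qquad\vartheta\in\mathbb R^N .$$
For a large absolute constant $C_1$, the operator norms satisfy
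$$\|\nabla\phi\|\le1,\qquad\|\nabla^2\phi\|\le10^{-3}\tau^{-2},\qquad\|\nabla^3\phi\|\le1 .$$
The dimension $d=N+1$ obeys the stated bound.

Let $\vartheta_0\sim\mathcal N(0,s^2I)$. Then $\phi(\vartheta_0)$ has mean zero and variance at most $\omega^{-2}$. The density of $\omega\vartheta_0^{(i)}$ modulo $4$ is at most $\frac14+\frac1{\omega s\sqrt{2\pi}}\le1$, so $\mathbb E[1-\|\nabla\phi(\vartheta_0)\|^2]\le1/(1000\tau)$. By the inequalities of Chebyshev and Markov, with probability at least $0.98$,
$$|\phi(\vartheta_0)|\le b^{-T},\qquad\|\nabla\phi(\vartheta_0)\|^2\ge1-\frac1{10\tau}. \tag{16}$$

**Step 2: the losses.** Let $\psi_1$ be smooth and even, with $\psi_1=x^2/2$ on $[-1,1]$, $0\le\psi_1''\le1$, and $\psi_1''=0$ for $|x|\ge2$. Let $\psi_2$ be smooth and nondecreasing, equal to $0$ for $x\le2$ and to $1$ for $x\ge3$. Set
$$g(x,y)=-\Big(1-\frac1{2\tau}\Big)\psi_1(x)-c_0\,\psi_2(x)(2+\tanh y).$$
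The absolute constant $c_0\in(0,1]$ is chosen so that the gradient and Hessian of the second term have norm at most $1/2$. The Hessians of the two terms are never both nonzero, so $\|\nabla^2g\|\le1-\frac1{2\tau}$.

Retained samples have loss $g(\phi(\vartheta),y)$, and deleted samples have loss $g(\phi(\vartheta),y)-\phi(\vartheta)$. Both Hessians have norm at most $1-\frac1{2\tau}+4\|\nabla^2\phi\|\le1$. The gradients and third derivatives are bounded in operator norm by absolute constants.

**Step 3: the dynamics.** Assume (16), let $\gamma\in\{0,m/n\}$, and put $x_j=\phi(\vartheta_j)$. The update is
$$\vartheta_j=\vartheta_{j-1}+\eta\zeta_j\nabla\phi(\vartheta_{j-1}),\qquad\zeta_j=-\partial_xg(x_{j-1},y_{j-1})+\gamma\mathbf 1_{j\le J}.$$
Since $|\zeta_j|\le4$, the polygonal path of $\vartheta$ has length at most $4\tau$. Along it, $\nabla\phi$ stays within $1/(250\tau)$ of its initial value. Integrating $\nabla\phi$ over each segment gives
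$$x_j=x_{j-1}+\eta\mu_j\zeta_j,\qquad1-\frac1{2\tau}\le\mu_j\le1 .$$
When $|x_{j-1}|\le1$, this reads $x_j=r_jx_{j-1}+\eta\mu_j\gamma\mathbf 1_{j\le J}$ with $b-1/T\le r_j\le b$. A product of $i\le T$ such factors lies in $[b^i/4,b^i]$. The last coordinate follows
$$y_j=y_{j-1}+\eta c_0\,\psi_2(x_{j-1})\operatorname{sech}^2y_{j-1}.$$

For $\gamma=0$, we get $|x_j|\le b^{j-T}\le1$ throughout, so $y_T=y_0$.

For $\gamma=m/n$, up to and including the first exit from $[-1,1]$ we have
$$x_j\ge-1+\frac\gamma8\big(b^j-b^{(j-J)_+}\big). \tag{17}$$
Any exit is therefore upward. Let $k=\lceil4/\eta\rceil+\lceil1/\eta\rceil$. Then $k\le6/\eta<T$ and $b^k\le e^6$. At $j=T-k$,
$$\gamma\big(b^j-b^{(j-J)_+}\big)\ge e^{-6}\gamma(b^T-b^K)-1\ge17,$$
so (17) forces an exit by step $T-k$.

After the exit, $x_j$ increases by at least $\eta/2$ per step. Hence $\psi_2(x_{j-1})=1$ during the last $\lceil1/\eta\rceil$ steps. The sequence $y_j$ is nondecreasing, and $\operatorname{sech}^2\ge1/3$ on $[-1,1]$. If $|y_0|\le c_0/30$, it follows that $y_T\ge c_0/3-c_0/30$.

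**Step 4: the test.** Take $s,\sigma\le c_0/100$. With probability at least $0.96$, (16) holds and both $y_0$ and the last coordinate of $\xi$ are at most $c_0/30$ in absolute value. On this event, the last coordinate of the output exceeds $c_0/6$ after unlearning and is below $c_0/6$ after retraining. Thus $\mathrm{TV}\ge0.92$. $\blacksquare$

### A.5 Proof of Lemma 4.1

Clearly $\|\nabla^2f\|_*\le rL$. For a unit vector $h$, the matrix $\nabla^3f[h]$ is a limit of difference quotients with rank at most $2r$ and norm at most $\rho$. Its trace norm is therefore at most $2r\rho$.

The rank of $\nabla^2f$ is locally constant on a dense open set. On this set, the projection $\Pi$ onto the kernel is $C^1$. Differentiating $(\nabla^2f)\Pi=0$ and multiplying on the left by $\Pi$ gives $\Pi\,\nabla^3f[h]\,\Pi=0$.

In an orthonormal basis adapted to the range and the kernel, every nonzero entry of $\nabla^3f$ thus has at least two indices in the range. Hence
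$$\|\nabla^3f\|_F^2\le3\sum_{e_i,e_j\text{ in the range}}\|\nabla^3f[e_i]e_j\|^2\le3r^2\rho^2 .$$
By continuity, this bound holds everywhere. $\blacksquare$

## B Limitations

First, our certificate requires the initialization and its seed to remain secret. Like Definition 2.2, it concerns the distribution of the unlearned model alone. It does not cover an adversary who also sees another model trained from the same initial point. The certificate of [4] holds conditionally on $\theta_0$ and remains the appropriate one when $\theta_0$ is public.

Second, we assume one more derivative than [4], a slightly smaller step size, and trace-norm bounds. The scale $s_*$ can be much smaller than $s$, and the gain appears only once $n\epsilon/m$ exceeds a constant multiple of $Gp\ell^2/(Ls_*)$. We do not claim that the logarithmic factors or the dependence on $L_*$ and $\rho_*$ are optimal. We report no experiments.

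Finally, the worst-case bound is still exponential in the training time. Theorems 3.4 and 3.6 show that this is unavoidable for R2D, but they do not bound other unlearning algorithms.
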